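\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathcal T}
\newcommand{\Sol}{\mathcal S}
\newcommand{\Kinf}{\mathcal K_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\sat}{sat}

\title{Componentwise ISS superposition theorems for infinite networks
with additive disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether non-uniform input-to-state stability (ISS) of a forward
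complete network follows from an asymptotic gain estimate for each single
component of each single trajectory. Our subsystems are finite-dimensional,
have finitely many neighbors, share Lipschitz constants on bounded sets, and
carry an additive disturbance in every equation. We show that the estimate
always implies uniform global stability. It is equivalent to non-uniform ISS
for almost every realization of a stationary random chain, and to ISS for
spatially invariant networks on $\Z^\nu$. Combined with local attractivity,
it is equivalent to ISS for almost periodic networks on any connected locally
finite graph. Discrete-time examples show that the answer is negative for
general chains, for stationary random planar networks, and in the absence of
the disturbance.

\smallskip\noindent
\emph{Keywords:} input-to-state stability, infinite networks, asymptotic
gain, superposition theorem, random networks.
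\end{abstract}

\section{Introduction}

An agent in a large network sees only its own surroundings. It may notice
that its state settles down whatever the other agents do, but it cannot tell
whether a further perturbation is on its way from a remote part of the
network. It is natural to ask how much stability such local observations
guarantee.

A standard framework for this question is input-to-state stability (ISS)
\cite{Son89}. For ordinary differential equations, the superposition theorem
of \cite{SW96} states that ISS is equivalent to local stability together with
the asymptotic gain property
$\limsup_{t\to\infty}\|x(t)\|\le\gamma(\|v\|)$, where $v$ is the input. This
equivalence fails in infinite dimensions. The characterizations of ISS in
\cite{MW18}, and of input-to-output stability in \cite{BDM24}, therefore
assume attraction times that are uniform over bounded sets of initial states.

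Infinite networks have mostly been analyzed by means of spatial invariance
\cite{BPD02} or small-gain conditions \cite{KMZ23,MKG21}. To cover networks
whose components converge at different rates, Mironchenko \cite{Mir21}
introduced \emph{non-uniform ISS}. He characterized it by uniform global
stability (UGS) and an asymptotic gain property in which the convergence time
may depend on the component, but is uniform over bounded sets of initial
states and inputs. \emph{We ask whether this remaining uniformity can be
dropped as well.} That is, we assume only forward completeness and
\begin{equation}\label{eq:cAG}
 \limsup_{t\to\infty}|x_i(t)|\le\gamma(\|v\|)
 \quad\text{for each component $i$ of each trajectory $x$}.
\end{equation}
On its face, \eqref{eq:cAG} gives neither decay nor boundedness of
$\|x(t)\|=\sup_i|x_i(t)|$.

The closest results known to us concern cellular automata. Guillon and
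Richard \cite{GR08,GR10} showed that if an automaton on $\Z$ eventually fixes
each cell of each configuration at $0$, then it does so in bounded time. Salo
\cite{Sal12} extended this to $\Z^\nu$, and Salo and T\"orm\"a \cite{ST18} to
certain expansive actions of further groups. General groups and general
transitive actions are the subject of \cite[Question 1]{Sal12} and
\cite[Question 2]{Sal19}. These works rely on a finite alphabet or on
expansivity, and on exact spatial invariance. For real-valued states the
direct analog of their results is false already on $\Z$, as we show in
Proposition~\ref{prop:nodist}.

\subsection*{Contribution}

We consider networks of finite-dimensional systems, in continuous or discrete
time, with finitely many neighbors, common local Lipschitz bounds, and an
additive disturbance in each equation. For forward complete networks of this
class we prove the following.
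\begin{itemize}
\item Property \eqref{eq:cAG} always implies UGS
(Proposition~\ref{prop:UGS}).
\item \emph{An almost periodic network on any connected locally finite graph
is ISS if and only if it satisfies \eqref{eq:cAG} and is locally attractive}
(Theorem~\ref{thm:ap}). This covers quasi-periodic lattices and spatially
invariant networks on all finitely generated groups. Local attractivity is
automatic if the network is differentiable at $0$ and $\gamma$ is linearly
bounded near $0$.
\item \emph{For almost every realization of a stationary random chain,
\eqref{eq:cAG} is equivalent to non-uniform ISS} (Theorem~\ref{thm:chain}).
Such chains need not be ISS.
\item \emph{For spatially invariant networks on $\Z^\nu$, \eqref{eq:cAG} is
equivalent to ISS} (Theorem~\ref{thm:lattice}).
\end{itemize}
We assume neither ISS of the subsystems nor a small-gain condition.
Section~\ref{sec:examples} contains discrete-time counterexamples. In
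particular, the result for random chains does not extend to the plane.

From \cite{GR08,GR10} we take the ideas of nesting transients that die out,
of bounding hitting times by compactness, and of finding walls by Baire's
theorem. The periodization in Theorem~\ref{thm:lattice} is due to
\cite{Sal12}. In place of a finite alphabet we use the disturbance, which
lets us cut and glue trajectories, much as one does with the chains of
\cite{Con78}. Theorem~\ref{thm:ap} uses neither walls nor periodization. It
rests on the connectedness of the state space, and for this reason it puts no
restriction on the geometry of the graph.

\medskip\noindent\textbf{Notation.}
The classes $\Kinf$ and $\KL$ are the usual ones, see \cite{Mir21}, and $g^k$
is the $k$-th iterate of $g\in\Kinf$. By $|\cdot|$ we denote the maximum norm,
and $\sat(y):=\min\{1,\max\{0,y\}\}$. The time set $\T$ is $\R$ or $\Z$, and
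all times and time intervals are taken in $\T_+$. We write $Dx(t):=\dot x(t)$
if $\T=\R$ and $Dx(t):=x(t+1)-x(t)$ if $\T=\Z$. In the latter case
$\int_0^t$ stands for the sum over $0,\dots,t-1$.

\section{Networks and their properties}

Let $I$ be the set of vertices, called \emph{sites}, of a connected, locally
finite graph with path metric $\rho$. Let $B(i,k)$ be the closed ball of
radius $k$ around $i$, and $N(i):=B(i,1)$. The state space is
$X:=\ell_\infty(I,\R^n)$ with $\|x\|:=\sup_i|x_i|$, and $c_0\subset X$ is the
subspace of states vanishing at infinity. We study the network
\begin{equation}\label{eq:net}
 \Sigma:\qquad Dx_i=f_i(x,u_i)+d_i,\qquad i\in I.
\end{equation}
The input $v=(u,d)$ has measurable components
$v_i=(u_i,d_i):\T_+\to\R^m\times\R^n$ and finite norm
$\|v\|:=\sup_{i,t}|v_i(t)|$. The following is assumed throughout.

\begin{assumption}\label{ass}
Each $f_i(x,u)$ depends on $x$ only through $(x_j)_{j\in N(i)}$, and
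$f_i(0,0)=0$. There is a continuous nondecreasing $L:\R_+\to[1,\infty)$ such
that for all $i\in I$
\[
 |f_i(x,u)-f_i(y,u')|\le L(M)\max\{\|x-y\|,|u-u'|\}
 \quad\text{if }\|x\|,\|y\|,|u|,|u'|\le M.
\]
\end{assumption}

By locality, the norms of states here may be replaced by maxima over $N(i)$.
Solutions are understood componentwise (in the sense of Carath\'eodory if
$\T=\R$) and are bounded in $X$ on compact time intervals. By Picard
iteration, maximal solutions exist, are unique, depend continuously on
$x(0)\in X$, and are global if they are bounded.

We write $\Sol(r,s)$ for the set of global solutions with $\|x(0)\|\le r$ and
$\|v\|\le s$, each taken together with its input. The \emph{data} of a
solution at the site $i$ is the pair $(x_i(0),v_i)$. The \emph{truncation} of
$x$ to $W\subset I$ is the solution that has the data of $x$ on $W$ and zero
data elsewhere.

\begin{definition}
Let $\Sigma$ be forward complete, i.e., let all maximal solutions be global.
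The estimates below are required for all solutions, sites and times. We say
that $\Sigma$
\begin{enumerate}
\item[(i)] is \emph{UGS} if
$\|x(t)\|\le\sigma(\|x(0)\|)+\gamma(\|v\|)$ for some
$\sigma,\gamma\in\Kinf$;
\item[(ii)] is \emph{non-uniformly ISS} \cite{Mir21} if
$|x_i(t)|\le\beta_i(\|x(0)\|,t)+\gamma(\|v\|)$ for some $\gamma\in\Kinf$ and
$\beta_i\in\KL$, where $\beta_i(\cdot,0)\le\sigma$ for a common
$\sigma\in\Kinf$;
\item[(iii)] is \emph{ISS} if (ii) holds with $\beta_i$ independent of $i$;
\item[(iv)] has the \emph{componentwise asymptotic gain (cAG) property} if
\eqref{eq:cAG} holds for some $\gamma\in\Kinf$;
\item[(v)] is \emph{locally attractive} if there is $\eta>0$ such that
$\|x(t)\|\to0$ whenever $\|x(0)\|\le\eta$ and $v=0$.
\end{enumerate}
\end{definition}

Clearly, ISS implies non-uniform ISS and local attractivity, and non-uniform
ISS implies cAG. We use the known criteria in the following form.

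\begin{proposition}\label{prop:known}
Let $\Sigma$ be UGS and $\alpha\in\Kinf$. Assume that for all $i\in I$ and
$r,s>0$ there is $\tau_i(r,s)$ such that $|x_i(t)|\le\alpha(s)$ for all
$x\in\Sol(r,s)$ and $t\ge\tau_i(r,s)$. Then $\Sigma$ is non-uniformly ISS. If
$\tau_i$ does not depend on $i$, then $\Sigma$ is ISS.
\end{proposition}

\begin{proof}
Given $\ep,r>0$, pick $s_0>0$ and $l_0\in\Z_+$ with $\alpha(s_0)\le\ep$ and
$2^{l_0}s_0\ge r$. For $x\in\Sol(r,r)$ and
$t\ge\max_{0\le l\le l_0}\tau_i(r,2^ls_0)$ we obtain
$|x_i(t)|\le\ep+\alpha(2\|v\|)$. By \cite[Proposition 4.1]{Mir21}, UGS and an
estimate of this form imply non-uniform ISS.

For $\|v\|>r\ge\|x(0)\|$, UGS bounds $\|x(t)\|$ by a $\Kinf$-function of
$\|v\|$. So if $\tau_i$ does not depend on $i$, then $\Sigma$ has the uniform
asymptotic gain property. Together with UGS, it implies ISS by
\cite[Theorem 5]{MW18}.
\end{proof}

\begin{lemma}\label{lem:local}
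Let $x,y$ be solutions on $[0,T]$ whose states and inputs are bounded by $M$.
If their data agree on $B(i,k)$, then
$|x_i(t)-y_i(t)|\le2M(L(M)T)^k/k!$ for $t\le T$.
\end{lemma}

\begin{proof}
Put $e_l(t):=\max_{j\in B(i,k-l)}|x_j(t)-y_j(t)|$. Then $e_0\le2M$ and
$e_{l+1}(t)\le L(M)\int_0^te_l$ for $l<k$. By induction,
$e_l(t)\le2M(L(M)t)^l/l!$.
\end{proof}

\section{The cAG property and a characterization of non-uniform ISS}

Whenever $\Sigma$ has the cAG property with gain $\gamma$, we put
\[
 \kappa(a):=4L(a)a,\qquad g(a):=\gamma(2\kappa(a))+\kappa(a).
\]
These $\Kinf$-functions depend only on $L$ and $\gamma$. We show first that
stability need not be assumed: with the help of the disturbance, any
overshoot can be repeated infinitely often at the same site.

\begin{proposition}\label{prop:UGS}
If $\Sigma$ has the cAG property, then $\|x(t)\|\le\gamma(2\kappa(r))$ for
all $x\in\Sol(r,r)$ and $t\ge0$. In particular, $\Sigma$ is UGS.
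\end{proposition}

\begin{proof}
Let $x\in\Sol(r,r)$. The curve $t\mapsto tx(0)$, $t\in[0,1]$, solves
\eqref{eq:net} with $u=0$ and $\|d\|\le r+L(r)r\le\kappa(r)$. Placing it
before $x$ gives an element of $\Sol(0,\kappa(r))$. Hence it suffices to show
that, for $s>0$, every $x\in\Sol(0,s)$ is bounded by $\gamma(2s)$. Suppose
that $|x_o(T)|>\gamma(2s)$.

We may assume that the input of $x$ vanishes outside a finite set of sites.
Indeed, let $M\ge s$ bound $x$ on $[0,T]$. If the truncation of $x$ to some
ball exceeds $M$ on $[0,T]$, replace $x$ by this truncation and change $o,T$
accordingly. Otherwise, by Lemma~\ref{lem:local}, the truncation to a large
ball exceeds $\gamma(2s)$ at $(o,T)$.

Let $M\ge s$ bound this new $x$ on $[0,T]$, and put $\ep:=s/(2L(M))$.
Comparing $x$ with the zero solution by Lemma~\ref{lem:local}, we find $K$
such that $|x_j(t)|\le\ep$ for $\rho(o,j)\ge K$ and $t\le T$. Let $y$ be any
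solution with zero input. By cAG, there is $t_0$ such that $|y_j(t)|\le\ep$
for $j\in B(o,K+2)$ and $t\ge t_0$. Define $z$ on $[0,t_0+1+T]$ by
\[
 z_j(t):=\begin{cases}
 (t_0+1-t)\,y_j(t_0),& j\in B(o,K),\ t_0\le t\le t_0+1,\\
 x_j(t-t_0-1),& j\in B(o,K),\ t\ge t_0+1,\\
 y_j(t),&\text{otherwise}.
 \end{cases}
\]
Then $z$ solves \eqref{eq:net} with an input of norm at most $2s$:
\begin{itemize}
\item If $t<t_0$ or $j\notin B(o,K+1)$, take the zero input.
\item If $t\in[t_0,t_0+1)$ and $j\in B(o,K+1)$, take $u_j=0$ and
$d_j=Dz_j-f_j(z,0)$. Then $|d_j|\le2L(M)\ep=s$.
\item If $t\ge t_0+1$, take the shifted input of $x$ on $B(o,K)$ and zero
elsewhere, and correct $d_j$ at the sites with $\rho(o,j)\in\{K,K+1\}$. At
these two distances both $y$ and the shifted $x$ are bounded by $\ep$, so the
correction is at most $2L(M)\ep=s$.
\end{itemize}
Thus, from any state, an input of norm at most $2s$ leads after a time
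$\ge1$ to a state with $o$-th component $x_o(T)$. Concatenating infinitely
many such inputs contradicts \eqref{eq:cAG}.
\end{proof}

Under cAG, Lemma~\ref{lem:local} and Proposition~\ref{prop:UGS} have two
consequences, in which $k$ does not depend on $i$.
\begin{enumerate}
\item[(L)] For all $r,\ep,T>0$ there is $k$ such that any $x,y\in\Sol(r,r)$
with equal data on $B(i,k)$ satisfy $|x_i-y_i|\le\ep$ on $[0,T]$.
\item[(Q)] For all $r,a,T>0$ there is $k$ such that any $x\in\Sol(r,a)$ with
$|x_j(0)|\le a$ on $B(i,k)$ satisfies $|x_i|\le g(a)$ on $[0,T]$.
\end{enumerate}
For (Q), apply (L) with $\ep=a$ to $x$ and its truncation to $B(i,k)$, which
belongs to $\Sol(a,a)$.

\begin{definition}
A \emph{height function at $o\in I$} is a map $h:I\to\Z_+$ with $h(o)=0$ and
$|h(i)-h(j)|\le\rho(i,j)$. Unless stated otherwise, $h=\rho(o,\cdot)$. We put
$H(j,t):=\max\{h(j),t\}$. For $V\subset I$, let $\partial V$ be the set of
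all $j$ for which $B(j,2)$ meets both $V$ and $I\setminus V$.

A global solution $x$ is \emph{$a$-enclosed} if there are a time $T$ and a
set $V\ni o$, on which $h$ is bounded, such that
\[
 |x_j(t)|\le a\quad\text{for all }
 (j,t)\in(\partial V\times\T_+)\cup(V\times[T,\infty)).
\]
\end{definition}

If $H$ is bounded on $\{(j,t):|x_j(t)|>a\}$, then $x$ is $a$-enclosed, with
$V=\{h\le K\}$ for large $K$. Our main tool states that an enclosed solution
cannot bring a large signal to $o$ from far away.

\begin{lemma}\label{lem:glue}
Let $\Sigma$ have the cAG property, let $h$ be a height function at $o$, and
let $r,a>0$. There is $R=R(o,h,r,a)$ such that every $a$-enclosed
$x\in\Sol(r,a)$ with $|x_j(0)|\le a$ on $\{h\le R\}$ satisfies
$|x_o(t)|\le g^2(a)$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Put $b:=g(a)$ and suppose that the claim fails. By (Q), for every
$R\in\Z_+$ there are an $a$-enclosed $x\in\Sol(r,a)$ and a time $t^*$ with
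\[
 |x_j(t)|\le b\ \text{ whenever }H(j,t)\le R,\qquad |x_o(t^*)|>g(b).
\]
In particular, $t^*>R$. Let $V,T$ be as in the definition, where we may take
$T$ to be an integer larger than $t^*$. Define
\[
 z_j(t):=\chi_j(t)x_j(t),\qquad
 \chi_j(t):=\mathbf 1_V(j)\,\sat(T+1-t)\,\sat\big(H(j,t)-R+2\big).
\]
The last two factors vary on disjoint time intervals, so $|D\chi_j|\le1$. We
check that $z$ solves \eqref{eq:net} with an input of norm at most
$\kappa(b)$. Fix $(j,t)$.
\begin{itemize}
\item If $N(j)\cap V=\emptyset$, take the zero input.
\item If $N(j)\subset V$, $t<T$ and $H(j,t)\ge R$, then $z(t)=x(t)$ on $N(j)$
and $Dz_j(t)=Dx_j(t)$. Keep the input of $x$.
\item Otherwise $N(j)\subset\partial V$, or $N(j)\subset V$ and $t\ge T$, or
$H(j,t)<R$. In each case $|x_l(t)|\le b$ for all $l\in N(j)$. Take $u_j=0$
and $d_j=Dz_j-f_j(z,0)$. Then
\[
 |d_j|\le|Dx_j|+|x_j|+L(b)b\le2L(b)b+2b\le\kappa(b).
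\]
\end{itemize}
Moreover, $z_o(t^*)=x_o(t^*)$. As $h$ is bounded on $V$, there is $R'>R$ such
that $z_j(t)=0$ unless $R-2<H(j,t)<R'$.

Carry out this construction for $R_1,R_2,\dots$, chosen so that
$R_{k+1}\ge R_k'+10$, and denote the results by $z^k$ and $t_k^*$. On each
set $N(j)\times[t,t+1]$ the function $H$ differs from $H(j,t)$ by at most
$1$, so at most one $z^k$ is nonzero there. Hence $\sum_kz^k$, which is
bounded by Proposition~\ref{prop:UGS}, solves \eqref{eq:net}. Its input is
that of $z^k$ on $\{R_k-5\le H<R_{k+1}-5\}$ and zero on $\{H<R_1-5\}$, and
has norm at most $\kappa(b)$. At the times $t^*_k\to\infty$, the $o$-th
component of this solution has norm larger than $g(b)>\gamma(\kappa(b))$.
This contradicts \eqref{eq:cAG}.
\end{proof}

\begin{lemma}\label{lem:hit}
Let $\Sigma$ have the cAG property, let $W\subset I$ be finite and $r,s>0$.
There is $\tau$ such that every $x\in\Sol(r,s)$ satisfies
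$\max_{j\in W}|x_j(t)|\le g(s)$ for some $t\le\tau$.
\end{lemma}

\begin{proof}
Otherwise there are $x^k\in\Sol(r,s)$, with inputs $(u^k,d^k)$, such that
$\max_W|x^k_j(t)|>g(s)$ on $[0,k]$. They are bounded by
$M:=g(\max\{r,s\})$ and uniformly Lipschitz in $t$. By the Arzel\`a--Ascoli
theorem we may assume that each $x^k_j$ converges locally uniformly to some
$x_j$. Then $\max_W|x_j(t)|\ge g(s)$ for all $t$.

The limit need not be a solution, so we approximate it. Choose $\ep>0$ with
$(2+3L(M+s))\ep\le s$. For $j\in I$ and $l\in\Z_+$ pick $k=k(j,l)$ such that
$x^k$ is $\ep$-close to $x$ on $N(j)\times[l,l+1]$. On $[l,l+1]$, let $y_j$
be $x^k_j$ plus the affine function that makes $y_j=x_j$ at both endpoints.
This function is bounded by $\ep$ and has slope at most $2\ep$. Hence $y$ is
$2\ep$-close to $x$ everywhere, and $3\ep$-close to $x^k$ on
$N(j)\times[l,l+1]$. On $[l,l+1)$ we obtain
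\[
 |Dy_j-f_j(y,u_j^k)|\le s+2\ep+3L(M+s)\ep\le2s.
\]
So $y$ is a solution with an input of norm at most $2s$. But
$\max_W|y_j(t)|\ge g(s)-s>\gamma(2s)$ for all $t$, contradicting
\eqref{eq:cAG}.
\end{proof}

\begin{definition}
Let $\alpha\in\Kinf$. A site $o$ is \emph{$\alpha$-shielded} (with respect to
$h$) if for all $r,s>0$ there is $R$ such that every $x\in\Sol(r,s)$ with
$|x_j(0)|\le s$ on $\{h\le R\}$ satisfies $|x_o(t)|\le\alpha(s)$ for all
$t\ge0$.
\end{definition}

\begin{proposition}\label{prop:crit}
$\Sigma$ is non-uniformly ISS if and only if it has the cAG property and
there is $\alpha\in\Kinf$ such that all sites are $\alpha$-shielded. In this
case, for all $o\in I$ and $r,s>0$ there is $\tau_o(r,s)$ with
\begin{equation}\label{eq:tau}
 x\in\Sol(r,s),\quad t\ge\tau_o(r,s)\quad\Rightarrow\quad
 |x_o(t)|\le\alpha(g(s)).
\end{equation}
\end{proposition}

\begin{proof}
``$\Rightarrow$''. The cAG property holds with the gain $\gamma$ of the
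non-uniform ISS estimate. Choose $T$ with $\beta_o(r,T)\le s$. Using (Q) on
$[0,T]$ and $s+\gamma(s)\le g(s)$ afterwards, we see that $o$ is
$g$-shielded.

``$\Leftarrow$''. Let $M:=g(\max\{r,s\})$, and let $R$ be the shielding
radius of $o$ for the pair $(M,g(s))$. Take $\tau_o(r,s)$ from
Lemma~\ref{lem:hit} with $W=B(o,R)$. For $x\in\Sol(r,s)$ there is
$t_0\le\tau_o(r,s)$ with $|x_j(t_0)|\le g(s)$ on $B(o,R)$. Since
$x(t_0+\cdot)\in\Sol(M,g(s))$, we obtain \eqref{eq:tau}.
Propositions~\ref{prop:UGS} and~\ref{prop:known} give non-uniform ISS.
\end{proof}

\section{Componentwise superposition theorems}

In view of Lemma~\ref{lem:glue} and Proposition~\ref{prop:crit}, it remains
to approximate arbitrary solutions by enclosed ones. We do this in a
different way for each of three classes of networks.

\subsection{Almost periodic networks}

\begin{definition}\label{def:ap}
$\Sigma$ is \emph{almost periodic} if for all $M,\ep>0$ there is a finite set
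$F=F(M,\ep)\subset I$ with the following property. Every $i\in I$ can be
written as $i=\pi(o)$, where $o\in F$ and $\pi$ is a graph automorphism with
\[
 |f_{\pi(j)}(x,u)-f_j(x\circ\pi,u)|\le\ep
 \quad\text{for all }j\in I\text{ and }\|x\|,|u|\le M.
\]
Here $(x\circ\pi)_j:=x_{\pi(j)}$.
\end{definition}

Examples are spatially invariant networks on Cayley graphs of finitely
generated groups, and networks on $\Z^\nu$ with quasi-periodic coefficients.
The error $\ep$ can be absorbed in $d$. Thus, under cAG,
\begin{equation}\label{eq:transfer}
 x\in\Sol(r,s),\quad M\ge g(\max\{r,s\})\quad\Rightarrow\quad
 x\circ\pi\in\Sol(r,s+\ep).
\end{equation}

\begin{theorem}[Superposition theorem for almost periodic networks]
\label{thm:ap}
Let the network \eqref{eq:net} satisfy Assumption~\ref{ass} and be almost
periodic. Then it is ISS if and only if it has the cAG property and is
locally attractive.
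\end{theorem}

\begin{proof}
Necessity is clear. We prove sufficiency in three steps.

\smallskip\noindent\textbf{Convergence in norm on $c_0$.}
Let $\xi\in c_0$ and $r>\|\xi\|$. Denote by $x^\lambda$ the solution with
initial state $\lambda\xi$ and zero input, and put
\[
 \Lambda:=\{\lambda\in[0,1]:\|x^\lambda(t)\|\to0\text{ as }t\to\infty\}.
\]
We have $0\in\Lambda$. By continuous dependence and local attractivity, with
radius $\eta$, the set $\Lambda$ is open in $[0,1]$. We show that it is also
closed.

Choose $a>0$ with $g^2(a)\le\eta$. Let $F:=F(g(r),a)$, and let $R$ be the
largest of the radii $R(o,\rho(o,\cdot),r,a)$, $o\in F$, from
Lemma~\ref{lem:glue}. The set $W$ of sites within distance $R$ of
$\{j:|\xi_j|>a\}$ is finite and does not depend on $\lambda$.

Let $\lambda\in\Lambda$. Then $\|x^\lambda(t)\|\le a$ after some time $T$. By
(Q), applied with $g^{-1}(a)$ in place of $a$, only finitely many components
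exceed $a$ before $T$. Write any $i\notin W$ as $i=\pi(o)$ according to
Definition~\ref{def:ap}. By \eqref{eq:transfer}, we have
$x^\lambda\circ\pi\in\Sol(r,a)$. This solution is $a$-enclosed by what we
have just shown, and its initial state is bounded by $a$ on $B(o,R)$.
Lemma~\ref{lem:glue} gives
\begin{equation}\label{eq:confined}
 |x^\lambda_i(t)|\le\eta\quad\text{for all }i\notin W,\ t\ge0.
\end{equation}
By continuous dependence, \eqref{eq:confined} also holds for $\lambda$ in the
closure of $\Lambda$. For such $\lambda$, the finitely many components in $W$
tend to zero by cAG. So $\|x^\lambda(t)\|\le\eta$ for some $t$, and
$\lambda\in\Lambda$. As $[0,1]$ is connected, $1\in\Lambda$.

\smallskip\noindent\textbf{Shielding.}
Let $o\in I$, $r,s>0$ and $R:=R(o,\rho(o,\cdot),r,s)$. Let $x\in\Sol(r,s)$
satisfy $|x_j(0)|\le s$ on $B(o,R)$. Truncate $x$ to $B(o,P)$, switch the
input off after a time $T$, and call the resulting solution $y$. By (L),
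$y_j\to0$ as $\rho(o,j)\to\infty$, uniformly on compact time intervals. In
particular $y(T)\in c_0$, so $\|y(t)\|\to0$ by the first step. Hence $y$ is
$s$-enclosed, and $|y_o(t)|\le g^2(s)$ by Lemma~\ref{lem:glue}. Letting
$P\to\infty$ and using (L), we get $|x_o(t)|\le g^2(s)$ on $[0,T]$. As $T$ is
arbitrary, every site is $g^2$-shielded.

\smallskip\noindent\textbf{ISS.}
Now \eqref{eq:tau} holds with $\alpha=g^2$. Given $r,s>0$, let
$F:=F(g(\max\{r,s\}),s)$. By \eqref{eq:transfer}, every $x\in\Sol(r,s)$
satisfies $|x_i(t)|\le g^3(2s)$ for all $i\in I$ and
$t\ge\max_{o\in F}\tau_o(r,2s)$. Proposition~\ref{prop:known} gives ISS.
\end{proof}

\begin{corollary}\label{cor:linear}
Let \eqref{eq:net} satisfy Assumption~\ref{ass} and be almost periodic, and
let $x\mapsto(f_i(x,0))_{i\in I}$ be Fr\'echet differentiable at $0\in X$. If
the cAG property holds with a gain $\gamma(s)=O(s)$ as $s\to0$, then $\Sigma$
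is ISS.
\end{corollary}

\begin{proof}
There is $c$ with $g(a)\le ca$ for small $a$. Let $A$ be the derivative, and
let $U(t):=e^{tA}$ if $\T=\R$ and $U(t):=(\mathrm{id}+A)^t$ if $\T=\Z$.
Suppose that $Dy=Ay+e$ on $[0,T]$ with $e$ continuous and
$\|y(0)\|,\|e(t)\|\le1$. Then $\ep y$ solves \eqref{eq:net} on $[0,T]$ with
$u=0$ and $\|d\|\le\ep+o(\ep)$. Applying Proposition~\ref{prop:UGS} and
letting $\ep\to0$, we get $\|y(t)\|\le c$.

The rest is a classical argument. The choice $e=0$ gives $\|U(t)\|\le c$. The
choice $y(t)=tU(t)\xi/c$ with $\|\xi\|\le1$, for which $e(t)$ is $U(t)\xi/c$
or $U(t+1)\xi/c$, then gives $t\|U(t)\|\le c^2$. Hence $U$ is exponentially
stable, and $\Sigma$ is locally attractive by the principle of linearized
stability. Now apply Theorem~\ref{thm:ap}.
\end{proof}

\subsection{Stationary random chains}

Let $I=\Z$ and $N(i)=\{i-1,i,i+1\}$. Fix $L$, and let $\mathcal F$ be the set
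of all maps $\R^{3n}\times\R^m\to\R^n$ that vanish at $0$ and obey the
Lipschitz bound of Assumption~\ref{ass}. With the topology of locally uniform
convergence, $\mathcal F$ is compact and metrizable. Each
$f=(f_i)\in\Omega:=\mathcal F^\Z$ defines a chain $\Sigma_f$ of the form
\eqref{eq:net}. Let $(\vartheta f)_i:=f_{i+1}$ be the shift on $\Omega$.

\begin{theorem}[Non-uniform ISS superposition theorem for random chains]
\label{thm:chain}
Let $\mathbb P$ be a shift-invariant Borel probability measure on $\Omega$.
For $\mathbb P$-almost every $f$, the chain $\Sigma_f$ is non-uniformly ISS
if and only if it has the cAG property. In this case all its sites are
$g^4$-shielded.
\end{theorem}

\begin{proof}
\textbf{Walls recur.}
For rational $r,s>0$, let $Y$ be the set of data $(x_i(0),v_i)$ at one site
with $|x_i(0)|\le r$ and $|v_i|\le s$. With the $L^1_{\rm loc}$-topology on
inputs, $Y$ is a Polish space. Fix a countable dense set $Y_0\subset Y$. We
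use the following fact.
\begin{enumerate}
\item[(C)] Let $f^k\to f$ in $\Omega$ and $p^k\to p$ in $Y^\Z$. Assume that
the solutions $x^k$ of $\Sigma_{f^k}$ with data $p^k$ are global and have a
common bound. Then the solution $x$ of $\Sigma_f$ with data $p$ is global,
and $x^k_j(t)\to x_j(t)$ for all $j,t$.
\end{enumerate}
Indeed, by the Arzel\`a--Ascoli theorem, any subsequence has a further
subsequence whose components converge locally uniformly. The limit is bounded
and solves the integral form of \eqref{eq:net} for $(f,p)$. By uniqueness, it
equals $x$.

Let $M,a>0$ be rational, $K,T\in\Z_+$ and $w\in Y_0^{2K+1}$. Define
$E=E(r,s,M,a,K,T,w)$ as the set of $f\in\Omega$ with the following property:
for all data $p\in Y^\Z$ equal to $w$ on $[-K,K]$, the solution of $\Sigma_f$
is global, is bounded by $M$, and satisfies
\begin{equation}\label{eq:wall}
 |x_j(t)|\le a\quad\text{for }|j|\le2,\ t\ge T.
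\end{equation}
There are countably many sets $E$, and they are closed by (C). We apply
Poincar\'e's recurrence theorem to $\vartheta$ and $\vartheta^{-1}$. It shows
that, for almost every $f$ and every $E$ containing $f$, the set of
\emph{return positions} $\{P\in\Z:\vartheta^Pf\in E\}$ is unbounded above and
below. Fix such an $f$, and assume that $\Sigma_f$ has the cAG property.

\smallskip\noindent\textbf{Walls exist.}
Given rational $r,s>0$, choose rational numbers $a\in(\gamma(s),g(s))$ and
$M\ge g(\max\{r,s\})$. By Proposition~\ref{prop:UGS}, all solutions with data
in $Y^\Z$ are bounded by $M$. For $T\in\Z_+$, let $C_T\subset Y^\Z$ be the
set of data for which \eqref{eq:wall} holds. These sets are closed by (C),
and they cover $Y^\Z$ by cAG. By Baire's theorem, some $C_T$ has nonempty
interior. It therefore contains all data equal to $w$ on $[-K,K]$, for some
$K$ and some $w\in Y_0^{2K+1}$. That is, $f\in E(r,s,M,a,K,T,w)$.

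\smallskip\noindent\textbf{Shielding.}
Let $o\in\Z$ and $R_1:=R(o,\rho(o,\cdot),M,g(s))$. By (Q), there is $R$ such
that every $y\in\Sol(r,s)$ with $|y_j(0)|\le s$ on $B(o,R)$ satisfies
\begin{equation}\label{eq:quiet}
 |y_j(t)|\le g(s)\quad\text{for }j\in B(o,R_1),\ t\le T.
\end{equation}
Let $x\in\Sol(r,s)$ with $|x_j(0)|\le s$ on $B(o,R)$. Pick return positions
$P_-<o-R-K$ and $P_+>o+R+K$. Overwrite the data of $x$ on
$[P_\pm-K,P_\pm+K]$ by copies of $w$, and call the new solution $y$. It
satisfies \eqref{eq:quiet}, and $|y_j(t)|\le a$ for $|j-P_\pm|\le2$ and
$t\ge T$. By cAG, the finitely many components in $V:=[P_-,P_+]$ are
eventually bounded by $g(s)$. Hence $y(T+\cdot)\in\Sol(M,g(s))$ is
$g(s)$-enclosed.

Lemma~\ref{lem:glue} and \eqref{eq:quiet} now give $|y_o(t)|\le g^3(s)$ for
all $t\ge0$. Letting $P_\pm\to\pm\infty$ along return positions, we obtain
from (L) that $|x_o(t)|\le g^3(s)$.

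For arbitrary $r,s>0$, apply this with rational $r'\ge r$ and
$s'\in[s,g(s)]$. Thus every site is $g^4$-shielded, and $\Sigma_f$ is
non-uniformly ISS by Proposition~\ref{prop:crit}. The converse is clear.
\end{proof}

\subsection{Spatially invariant lattices}

Let $I=\Z^\nu$ with $\rho(i,j)=|i-j|$. The network is \emph{spatially
invariant} if $f_i(x,u)=f\big((x_{i+j})_{|j|\le1},u\big)$ for a single map
$f$. Spatially periodic networks with interactions of bounded range take this
form after the sites are grouped into blocks. For this class, local
attractivity can be omitted from Theorem~\ref{thm:ap}.

\begin{theorem}[Superposition theorem for lattices]\label{thm:lattice}
A spatially invariant network \eqref{eq:net} on $\Z^\nu$ that satisfies
Assumption~\ref{ass} is ISS if and only if it has the cAG property.
\end{theorem}

\begin{proof}
Necessity is clear. Assume the cAG property.

\smallskip\noindent\textbf{Chains.}
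If $\nu=1$, apply Theorem~\ref{thm:chain} to the Dirac measure at the
constant sequence. By \eqref{eq:tau} and spatial invariance, for all $r,s>0$
there is $\tau$ such that
\begin{equation}\label{eq:one}
 \|x(t)\|\le g^5(s)\quad\text{for }x\in\Sol(r,s),\ t\ge\tau.
\end{equation}
Note that the bound $g^5(s)$ does not depend on the dimensions $n,m$.

\smallskip\noindent\textbf{Shielding by slabs.}
Let $\nu$ be arbitrary. Fix a coordinate $k$ and put $h(j):=|j_k|$. Given
$r,s>0$, let $a:=g^5(s)$ and $R:=R(0,h,r,a)$. Let $x\in\Sol(r,s)$ with
$|x_j(0)|\le s$ on $\{h\le R\}$. Consider the solution $y\in\Sol(r,s)$ whose
data agree with those of $x$ on $B(0,P)$, are $(2P+1)$-periodic in all
directions except the $k$-th, and vanish on $\{h>P\}$. Again $|y_j(0)|\le s$
on $\{h\le R\}$.

By uniqueness, data with these periods produce solutions with these periods.
Such solutions are exactly the solutions of a spatially invariant chain,
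whose $l$-th subsystem collects one period cell of the hyperplane
$\{j_k=l\}$. Since we use maximum norms, this chain satisfies
Assumption~\ref{ass} and cAG with the same $L$ and $\gamma$. By
\eqref{eq:one}, $\|y(t)\|\le a$ after some time $\tau$. By (L),
$|y_j(t)|\le a$ on $[0,\tau]$ if $h(j)$ is large. So $y$ is $a$-enclosed with
respect to $h$, and Lemma~\ref{lem:glue} gives $|y_0(t)|\le g^7(s)$. Letting
$P\to\infty$, we conclude that $0$ is $g^7$-shielded with respect to $h$. Let
$R_0=R_0(r,s)$ be a shielding radius valid for all $\nu$ coordinates.

\smallskip\noindent\textbf{Shielding by cubes.}
Now let $a:=g^7(s)$ and $R:=R(0,\rho(0,\cdot),r,a)$. Let $x\in\Sol(r,s)$ with
$|x_j(0)|\le s$ on $B(0,R)$, and let $y$ be its truncation to $B(0,P)$. If
$|i|>P+R_0$, then for some $k$ the state $y(0)$ vanishes on
$\{j:|j_k-i_k|\le R_0\}$. By the previous step and spatial invariance,
$|y_i(t)|\le a$ for all $t$. The finitely many other components are
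eventually bounded by $a>\gamma(s)$. Hence $y$ is $a$-enclosed, and
$|y_0(t)|\le g^9(s)$ by Lemma~\ref{lem:glue}.

Letting $P\to\infty$, we see that $0$ is $g^9$-shielded. By spatial
invariance, so is every site, and \eqref{eq:tau} holds with $\tau_o$
independent of $o$. Proposition~\ref{prop:known} gives ISS.
\end{proof}

\begin{remark}
Solutions of the network on a finite ring or torus are periodic solutions on
$\Z^\nu$. Thus the cAG property of the infinite lattice yields one ISS
estimate for all these finite networks, whatever their size.
\end{remark}

\begin{remark}
Theorem~\ref{thm:lattice} and Corollary~\ref{cor:linear} give two settings in
which local attractivity follows from cAG. We do not know whether it does so
for every almost periodic network.
\end{remark}

\section{Necessity of the assumptions}\label{sec:examples}

In this section $\T=\Z$, there is no input $u$, and $x^+$ stands for
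$x(t+1)$. We put $\psi_k(y):=\sat(4y-k)$, so that $\psi_k(y)=0$ for
$y\le k/4$ and $\psi_k(y)=1$ for $y\ge(k+1)/4$. All networks below are
forward complete and satisfy Assumption~\ref{ass} with a constant $L$.

\begin{remark}
In Theorem~\ref{thm:chain}, non-uniform ISS cannot be replaced by ISS. Let
$c_i$ be independent and uniformly distributed on $\{0,1\}$, and consider
$x_i^+=c_i\psi_2(x_{i+1})+d_i$. Almost surely, every site has a zero of $c$
to its right. If $\|d\|\le1/2$, it follows that $x_i^+=d_i$ for large $t$. In
any case $|x_i^+|\le1+\|d\|$, so cAG holds with $\gamma(s)=3s$. But $c$
almost surely contains arbitrarily long runs of ones. Hence the undisturbed
solution starting at $x\equiv1$ has norm $1$ at all times.
\end{remark}

In the next example, each signal emits a wave that removes all signals
following it. A site is therefore visited only finitely often, although the
first visit may come arbitrarily late.

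\begin{proposition}\label{prop:tree}
The following discrete-time networks of the form \eqref{eq:net} exist.
\begin{enumerate}
\item[(i)] A chain that is locally attractive and has the cAG property, but
is not non-uniformly ISS.
\item[(ii)] A random network on $\Z^2$, with a translation-invariant and
ergodic law, that almost surely has the properties listed in (i).
\end{enumerate}
\end{proposition}

\begin{proof}
Let $p:I\to I$ assign to each site an adjacent site. Assume that $p$ has no
periodic points and that every $i$ has finitely many \emph{descendants},
i.e., sites $j$ with $p^l(j)=i$ for some $l$. With $x_i=(a_i,b_i)$ and
$\max\emptyset:=0$, consider
\begin{align*}
 a_i^+&=\psi_2(a_{p(i)})\big(1-\psi_1(b_i)\big)
        \big(1-\psi_1(b_{p(i)})\big)+d_i^a,\\
 b_i^+&=\max_{j:\,p(j)=i}\max\{\psi_1(a_j),\psi_1(b_j)\}+d_i^b.
\end{align*}
If $\|x\|\le1/4$ and $d=0$, then $x^+=0$. So the network is locally
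attractive.

\smallskip\noindent\textbf{cAG.}
Let $\|d\|\le1/4$, fix $j$, and write $j_l:=p^l(j)$. Suppose that
$a_j(t_1)>1/2$ and $a_j(t_2)>1/2$, where $t_2\ge t_1+3$. The first inequality
gives $b_{j_l}(t_1+l)\ge3/4$ for all $l\ge1$. On the other hand, $a_i^+>1/2$
forces $a_{p(i)}>1/2$ and $b_i,b_{p(i)}<1/2$. So the second inequality gives
$b_{j_k},b_{j_{k+1}}<1/2$ at time $t_2-k-1$, for $0\le k<t_2$. For
\begin{equation}\label{eq:meet}
 k:=\lfloor(t_2-t_1-1)/2\rfloor\ge1\quad\text{we have}\quad
 t_2-k-1\in\{t_1+k,\,t_1+k+1\},
\end{equation}
a contradiction.

Hence each $\psi_2(a_j)$ is eventually zero, and so $|a_i|\le\|d\|$
eventually, for each $i$. By induction on the number of descendants, also
$|b_i|\le\|d\|$ eventually. If $\|d\|>1/4$, then
$\|x^+\|\le1+\|d\|\le5\|d\|$. Thus cAG holds with $\gamma(s)=5s$.

\smallskip\noindent\textbf{No non-uniform ISS.}
Fix $i$ and $P\in\Z_+$, and let $q:=p^P(i)$. Take $d=0$ and $a_q(0)=1$, and
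let all other initial values be zero. For $l\ge0$, say that $j$ has depth $l$
if $p^l(j)=q$, and depth $-l$ if $j=p^l(q)$. By induction on $t$, the vector
$a(t)$ is the indicator of the sites of depth $t$, and $b(t)$ is supported on
sites of depth at most $t-2$. Hence $a_i(P)=1$. A non-uniform ISS estimate
would give $\beta_i(1,P)\ge1$ for all $P$, which is impossible.

\smallskip\noindent\textbf{Choice of $p$.}
For (i), let $p(i):=i+1$ for $i\ge0$ and $p(i):=i-1$ for $i<0$. For (ii), let
the vectors $p(i)-i$ be independent and uniformly distributed on
$\{(1,0),(0,1)\}$. The set $p^{-l}(\{i\})$ consists of consecutive sites of
an antidiagonal. If it has $z\ge1$ elements, then on the next antidiagonal
$z-1$ sites are mapped into it with certainty, and two further sites
independently with probability $1/2$ each. So its cardinality performs a lazy
simple random walk absorbed at $0$. By recurrence of this walk, almost surely
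all sites have finitely many descendants.
\end{proof}

Finally, the disturbance cannot be omitted, even if stability is assumed.

\begin{proposition}\label{prop:nodist}
The spatially invariant chain without inputs
\[
 a_i^+=\psi_3\big(a_{i+1}-|b_i|-|b_{i+1}|\big),\qquad
 b_i^+=\tfrac12\max\{|a_{i-1}|,|b_{i-1}|\}
\]
is UGS and locally exponentially stable, and every component of every
solution tends to zero. However, it is not non-uniformly ISS.
\end{proposition}

\begin{proof}
We have $\|x^+\|\le\|x\|$ for all $x$, and $\|x^+\|\le\|x\|/2$ for
$\|x\|\le3/4$. This shows both stability claims.

Suppose that $c:=a_0(t_1)>0$ and $a_0(t_2)>0$, where $t_1\ge1$ and
$t_2\ge t_1+3$. Define $k$ by \eqref{eq:meet}. Since $a_l^+>0$ forces
$a_{l+1}>0$, the numbers $e_l:=1-a_l(t_2-l)$, $0\le l\le k+1$, lie in
$[0,1)$. As $\psi_3(y)\le4y-3$ whenever $\psi_3(y)>0$, they satisfy
\[
 e_l\ge4\big(e_{l+1}+|b_l(t_2-l-1)|+|b_{l+1}(t_2-l-1)|\big),
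 \qquad 0\le l\le k.
\]
Also $b_l(t_1+l)\ge2^{-l}c$ for $l\ge1$. By \eqref{eq:meet},
\[
 1>e_0\ge4^ke_k\ge4^{k+1}2^{-k-1}c=2^{k+1}c.
\]
This bounds $t_2$. So $a_0$, and likewise every $a_i$, is eventually zero.
Consequently $\limsup_t|b_i(t)|\le\frac12\limsup_t|b_{i-1}(t)|$ for all $i$.
As the solution is bounded, $b_i(t)\to0$.

Now let $a_P(0)=1$, and let all other initial values be zero. By induction,
$a(t)$ is the indicator of the site $P-t$, and $b(t)$ is supported on
$\{j\ge P-t+2\}$. Hence $a_0(P)=1$ for every $P\in\Z_+$, which excludes
non-uniform ISS.
\end{proof}

\begin{remark}
In the superposition theorem of \cite{SW96}, $\limsup$ may be replaced by
$\liminf$. This is not possible in \eqref{eq:cAG}. Consider the chain
$x_i^+=\psi_2(x_{i+1})(1-\psi_1(x_i))+d_i$, which is UGS and locally
attractive. If $\|d\|\le1/2$, then $x_{i+1}$ cannot exceed $1/2$ at two
consecutive times, so $x_i^+=d_i$ infinitely often. Together with
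$|x_i^+|\le1+\|d\|$, this gives $\liminf_t|x_i(t)|\le3\|d\|$ for all $d$. Yet
for $d=0$, an isolated value $1$ travels to the left forever.
\end{remark}

\end{document}
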